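# FROM LEAST SQUARES TO SPARSE: A SHORT PROOF THROUGH THE NULL SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of Chen and Gu's guarantee for the approximate projected generalized gradient (APGG) method. The assumptions are that the null space constant and the error of the approximate pseudo-inverse are both less than one, and that the non-convexity of the penalty is below a threshold inversely proportional to the initial error. APGG then reaches a neighborhood of the sparse signal whose radius is linear in the step size and the noise bound. The proof follows the null space component of the error, on which the approximate projection is exact. This reduces the analysis to one inequality for the generalized gradient and one scalar recursion. All constants are explicit. When the radius does not exceed the initial error bound, the iterates also remain in the neighborhood from some iteration on.

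***Index Terms*—** Sparse recovery, weak convexity, null space property, approximate projection, convergence analysis.

## 1. INTRODUCTION

Consider the recovery of a vector $\mathbf x^*\in\mathbb R^N$ with at most $K$ non-zero entries, $K\ge1$, from

$$\mathbf y=\mathbf A\mathbf x^*+\mathbf e,\qquad \|\mathbf e\|_2\le\varepsilon, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ has rank $M<N$. A common approach is based on the problem

$$\min J(\mathbf x)\ \text{ subject to }\ \mathbf y=\mathbf A\mathbf x \tag{2}$$

with a non-convex penalty $J$. Chen and Gu [1, 2] introduced APGG for (2). Starting from an approximate least squares (LS) solution, it alternates generalized gradient steps of size $\kappa$ with a fixed approximate projection. Their main result [1, Corollary 1] assumes a null space condition and a sufficiently mild non-convexity. It states that APGG comes within $O(\kappa)+O(\varepsilon)$ of $\mathbf x^*$ in finitely many iterations.

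Their argument combines a residual bound, two local stability lemmas, a one-step estimate, and a theorem on rescaled penalties. The one-step estimate concerns the full error $\|\mathbf x(n)-\mathbf x^*\|_2$, so it has to absorb the perturbation caused by the approximate projection. It also applies only after the residual has fallen to order $\kappa$. This suggests the following question.

> **Question.** *Can the guarantee be proved without a descent estimate for the full error?*

> **Answer.** *Yes. The null space component of the error takes exact projected gradient steps, and the other component is bounded by a geometric series. Descent is needed only for the first.*

The proof consists of Lemma 1, Lemma 2 and Theorem 1. Its recursion is valid from the first iterate on, and the approximate pseudo-inverse enters only through its precision. The null space condition is used only for the directional derivative of $J$ at $\mathbf x^*$. The resulting constant is unchanged when the penalty is rescaled, so the non-convexity threshold can be read off directly. No result of [1, 2] is assumed.

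**Relation to prior work:** The closest proof is the quantitative one in [2], whose constants are compared with ours in Section 4. The residual recursion in Lemma 1 is the one behind [1, Theorem 1], and the passage from $J$ to $\ell_1$ in Lemma 2 is one direction of [2, Theorem 2]. The $\ell_1$ penalty with exact projection was analyzed in [3]. The derivation of linear growth from the $\ell_1$ null space property is classical; see [4] and [5, Proposition 1.2]. Davis et al. [6] treat sharp weakly convex problems with exact projections, and our distinction between near and far iterates follows the constant-step analysis found there and, for convex problems, in [7]. Convex subgradient methods with errors and with adaptive approximate projections are studied in [8] and [9]. Splitting a vector along the null space and the row space is standard, and our use of it resembles the separation of average and disagreement in distributed optimization [10]. The contribution here is the reduction of the APGG guarantee, through this splitting, to the recursion (15).

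## 2. THE PENALTIES AND THE APGG ITERATION

This section fixes the setting and determines the effect of the approximate projection. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal N(\mathbf A)$ for the null space of $\mathbf A$, and $\sigma$ for its smallest non-zero singular value.

### 2.1. Weakly Convex Penalties

The penalty is $J(\mathbf x)=\sum_{i=1}^N F(x_i)$, with $F$ in the class considered in [1].

**Definition 1.** *A sparseness measure with parameters $\rho\le0$ and $\alpha_F$ is an even function $F\not\equiv0$ with $F(0)=0$ such that*

1. *$F$ is non-decreasing on $[0,\infty)$, while $F(t)/t$ is non-increasing on $(0,\infty)$;*
2. *$F$ is $\rho$-convex on $[0,\infty)$, meaning that $F(t)-\rho t^2$ is convex there;*
3. *$|f|\le\alpha_F$ for all $t>0$ and $f\in\partial F(t)$.*

Let $F'(t;v)$ denote the one-sided directional derivative. For $t\ne0$, the set $\partial F(t)$ consists of all $f$ with $fv\le F'(t;v)$ for every $v$, and $\partial F(0)=\{0\}$. The symbol $\nabla J(\mathbf x)$ denotes any vector whose $i$th entry lies in $\partial F(x_i)$.

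Two elementary facts are needed. First, $F(t)-\rho t^2$ is even, and it is convex and non-decreasing on $[0,\infty)$, so it is convex on $\mathbb R$. Hence $F$ has finite directional derivatives, and for all $t,v\in\mathbb R$ and $f\in\partial F(t)$,

$$F(t+v)-F(t)\ \ge\ F'(t;v)+\rho v^2\ \ge\ fv+\rho v^2. \tag{3}$$

Second, put $\alpha=F'(0;1)=\sup_{t>0}F(t)/t>0$. For $0<s<t$,

$$0\le F(t)-F(s)\le (t-s)F(s)/s\le\alpha(t-s),$$

so $F$ is $\alpha$-Lipschitz. Taking $v=-t$ in (3), dividing by $t$ and letting $t\downarrow0$ gives $\alpha\le\alpha_F$.

The null space constant $\gamma_J$ is the smallest number such that

$$J(\mathbf z_S)\le\gamma_J J(\mathbf z_{S^c})\quad\text{for all }\mathbf z\in\mathcal N(\mathbf A),\ |S|\le K, \tag{4}$$

where $\mathbf z_S$ agrees with $\mathbf z$ on $S$ and vanishes elsewhere. For $\gamma_J<1$, define

$$c=\frac\alpha2\cdot\frac{1-\gamma_J}{1+\gamma_J},\qquad L=\alpha_F\sqrt N. \tag{5}$$

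Then $J$ is $L$-Lipschitz, $\|\nabla J(\mathbf x)\|\le L$, and $L\ge2c$.

### 2.2. Splitting the Iteration

APGG, listed in Table 1, replaces the pseudo-inverse of $\mathbf A$ by $\mathbf A^{\mathrm T}\mathbf B$. Here $\mathbf B\in\mathbb R^{M\times M}$ is any matrix with

$$\|\mathbf I-\mathbf A\mathbf A^{\mathrm T}\mathbf B\|\le\zeta<1. \tag{6}$$

**Table 1.** The APGG method of [1], with step size $\kappa>0$

| Step | Formula |
|---|---|
| Initialization | $\mathbf x(0)=\mathbf A^{\mathrm T}\mathbf B\mathbf y$ |
| Gradient step | $\tilde{\mathbf x}=\mathbf x(n)-\kappa\nabla J(\mathbf x(n))$ |
| Approximate projection | $\mathbf x(n+1)=\tilde{\mathbf x}+\mathbf A^{\mathrm T}\mathbf B(\mathbf y-\mathbf A\tilde{\mathbf x})$ |

Let $\mathbf P$ be the orthogonal projector onto $\mathcal N(\mathbf A)$, and split the error as

$$\mathbf x(n)-\mathbf x^*=\mathbf z_n+\mathbf w_n,\qquad \mathbf z_n=\mathbf P(\mathbf x(n)-\mathbf x^*). \tag{7}$$

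Fix $M_0>0$ with $\|\mathbf x(0)-\mathbf x^*\|\le M_0$, and set

$$\chi=\frac{\zeta\|\mathbf A\|}{(1-\zeta)\sigma},\qquad \omega=\chi L\kappa+\frac{(1+\zeta)\varepsilon}{\sigma},\qquad t_n=\frac{\zeta^n\|\mathbf A\|M_0}{\sigma}. \tag{8}$$

Note that $\sum_{n\ge1}t_n=\chi M_0$.

**Lemma 1.** *Under (1) and (6),*

$$\mathbf z_{n+1}=\mathbf z_n-\kappa\mathbf P\nabla J(\mathbf x(n))\quad(n\ge0),\qquad \|\mathbf w_n\|\le\omega+t_n\quad(n\ge1). \tag{9}$$

*Proof.* The identity follows from $\mathbf P\mathbf A^{\mathrm T}=\mathbf 0$. The residual $\mathbf r_n=\mathbf A\mathbf x(n)-\mathbf y$ obeys

$$\mathbf r_{n+1}=(\mathbf I-\mathbf A\mathbf A^{\mathrm T}\mathbf B)\big(\mathbf r_n-\kappa\mathbf A\nabla J(\mathbf x(n))\big),\qquad \|\mathbf r_0\|\le\|\mathbf A\|M_0+\varepsilon.$$

Summing a geometric series gives $\|\mathbf r_n\|\le\zeta^n(\|\mathbf A\|M_0+\varepsilon)+\sigma\chi L\kappa$. Since $\mathbf w_n\perp\mathcal N(\mathbf A)$, we have $\sigma\|\mathbf w_n\|\le\|\mathbf A\mathbf w_n\|=\|\mathbf r_n+\mathbf e\|$, and the bound follows. ∎

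## 3. MAIN CONTRIBUTIONS

Lemma 2 bounds from below the correlation between the generalized gradient and the null space error. Theorem 1 inserts this bound into (9), and Corollary 1 puts the result in the form stated in [1].

**Lemma 2.** *Let $F$ satisfy Definition 1 with $\gamma_J<1$, and let $\mathbf x^*$ be $K$-sparse. If $\mathbf x=\mathbf x^*+\mathbf z+\mathbf w$ with $\mathbf z\in\mathcal N(\mathbf A)$, then*

$$\mathbf z^{\mathrm T}\nabla J(\mathbf x)\ \ge\ \tfrac52c\|\mathbf z\|+2\rho\|\mathbf z\|^2-2L\|\mathbf w\|. \tag{10}$$

*Proof.* Apply (4) to $t\mathbf z$, divide by $t$, and let $t\downarrow0$. This gives $\|\mathbf z_S\|_1\le\frac{\gamma_J}{1+\gamma_J}\|\mathbf z\|_1$ for $|S|\le K$. In particular $\|\mathbf z\|_\infty\le\frac12\|\mathbf z\|_1$, so $\|\mathbf z\|^2\le\frac12\|\mathbf z\|_1^2$. With $T$ the support of $\mathbf x^*$,

$$\sum_iF'(x_i^*;z_i)\ge\alpha\|\mathbf z_{T^c}\|_1-\alpha\|\mathbf z_T\|_1\ge2c\|\mathbf z\|_1\ge2\sqrt2\,c\|\mathbf z\|.$$

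Since $2\sqrt2>\frac52$, summing (3) at $\mathbf x^*$ yields

$$J(\mathbf x^*+\mathbf z)-J(\mathbf x^*)\ge\tfrac52c\|\mathbf z\|+\rho\|\mathbf z\|^2. \tag{11}$$

Now sum (3) at $\mathbf x$ in the direction $-\mathbf z$, and use the Lipschitz bound twice:

$$\begin{aligned}\mathbf z^{\mathrm T}\nabla J(\mathbf x)&\ge J(\mathbf x^*+\mathbf z+\mathbf w)-J(\mathbf x^*+\mathbf w)+\rho\|\mathbf z\|^2\\ &\ge J(\mathbf x^*+\mathbf z)-J(\mathbf x^*)+\rho\|\mathbf z\|^2-2L\|\mathbf w\|.\end{aligned}$$

Together with (11), this proves (10). ∎

Let $d$ be any upper bound on $\|\mathbf P\nabla J(\mathbf x)\|^2$ over all $\mathbf x$ and all choices of the gradient. One may take $d=L^2$. The value $d=\sup\|(\mathbf I-\mathbf A^{\mathrm T}\mathbf B\mathbf A)\nabla J(\mathbf x)\|^2$ used in [1] also qualifies, because $\mathbf P(\mathbf I-\mathbf A^{\mathrm T}\mathbf B\mathbf A)=\mathbf P$.

**Theorem 1.** *Assume (1) and (6), let $F$ satisfy Definition 1 with $\gamma_J<1$, and suppose that*

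$$\|\mathbf x(0)-\mathbf x^*\|\le M_0,\qquad -\rho\le\frac{c}{2M_0}. \tag{12}$$

*For every $\kappa>0$ and $\varepsilon\ge0$, some APGG iterate satisfies*

$$\|\mathbf x(n)-\mathbf x^*\|\le\delta:=\frac{d+2\chi L^2}{c}\,\kappa+\frac{2(1+\zeta)L}{c\sigma}\,\varepsilon. \tag{13}$$

*If $\delta\le M_0$, then (13) holds for all sufficiently large $n$.*

*Proof.* If $\delta>M_0$, take $n=0$. Assume from now on that $\delta\le M_0$, and put $a_n=\|\mathbf z_n\|$. Letting $\mathbf z\to\mathbf 0$ in (10) with $\mathbf w=\mathbf 0$ shows that $\sqrt d\ge2c$. Since also $L\ge2c$ and $c\delta=d\kappa+2L\omega$,

$$\kappa\sqrt d+2\omega\le\delta/2. \tag{14}$$

We claim that, whenever $n\ge1$ and $a_n\le2M_0$,

$$a_{n+1}^2\le\max\big\{(\delta-2\omega)^2,\ \ a_n^2-d\kappa^2+4\kappa Lt_n\big\}. \tag{15}$$

If $a_n\le\delta/2$, then $a_{n+1}\le a_n+\kappa\sqrt d\le\delta-2\omega$ by (9) and (14). Otherwise $a_n\in[\delta/2,2M_0]$. The concave function $\frac52a-a^2/M_0$ is at least $\delta$ at both ends of this interval, and hence throughout it. So (9), (10) and (12) give

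$$\mathbf z_n^{\mathrm T}\nabla J(\mathbf x(n))\ge c\delta-2L(\omega+t_n)=d\kappa-2Lt_n.$$

Substituting this into $a_{n+1}^2\le a_n^2-2\kappa\,\mathbf z_n^{\mathrm T}\nabla J(\mathbf x(n))+d\kappa^2$ proves (15).

By (8) and (14),

$$a_1\le M_0+\kappa\sqrt d\le\tfrac32M_0,\qquad 4\kappa L\sum_{n\ge1}t_n\le4\omega M_0\le M_0^2.$$

Induction with (15) now gives $a_n^2\le\frac94M_0^2+4\kappa L\sum_{j=1}^{n-1}t_j<4M_0^2$. Thus (15) holds for every $n\ge1$.

For large $n$ we have $4Lt_n\le d\kappa/2$ and $t_n\le\omega$, because either $\zeta=0$ and $t_n=0$, or $\omega>0$ and $t_n\to0$. From then on,

$$a_{n+1}^2\le\max\{(\delta-2\omega)^2,\ a_n^2-d\kappa^2/2\}.$$

Hence, for all sufficiently large $n$, we have $a_n\le\delta-2\omega$ and $\|\mathbf x(n)-\mathbf x^*\|\le a_n+\omega+t_n\le\delta$. ∎

The statement in [1] uses constants $c$, $C_3$, $C_4$ and $C_5$ that are not given explicitly there. We take $c$ from (5), retain the $d$ and $C_2$ of [1], and set

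$$C_2=2\sigma\chi L,\quad C_3=\frac{L}{c\sigma},\quad C_5=\frac{1+4\chi}{1-\zeta}\cdot\frac{2L\|\mathbf A\|\|\mathbf B\|}{c},\quad C_4=C_2C_5. \tag{16}$$

As $\zeta\to0$, we have $\mathbf B\to(\mathbf A\mathbf A^{\mathrm T})^{-1}$, so $C_4\to0$ and $C_5-2\alpha_F\sqrt N\|\mathbf A\|\|\mathbf B\|/c\to0$. These are the limits specified in [1].

**Corollary 1** (the main result of [1])**.** *Assume (1) and (6), let $F$ satisfy Definition 1 with $\gamma_J<1$, and let $\|\mathbf x(0)-\mathbf x^*\|\le M_0$. Put $\beta_1=c/(-2\rho M_0)$, or $\beta_1=\infty$ if $\rho=0$. For a real number $0<\beta\le\beta_1$, run APGG with the penalty $J_\beta(\mathbf x)=J(\beta\mathbf x)/\beta$, whose parameter is $\rho_\beta=\beta\rho$. Then, for every $\kappa>0$ and $\mu>1$, an iterate lies within $C_6\kappa+C_7\varepsilon$ of $\mathbf x^*$ after finitely many iterations, where*

$$C_6=\max\{2C_3C_2,\ \mu d/c+C_4\},\qquad C_7=\max\{2C_3,\ C_5\}.$$

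*Proof.* The function $F(\beta t)/\beta-\beta\rho t^2$ is convex, which gives $\rho_\beta=\beta\rho$. Rescaling preserves $\alpha$. It preserves $\alpha_F$ and $d$ because $\nabla J_\beta(\mathbf x)=\nabla J(\beta\mathbf x)$, and it preserves $\gamma_J$ because $\mathcal N(\mathbf A)$ is a subspace. So $c$ is unchanged, (12) holds for $J_\beta$, and Theorem 1 applies.

To compare the radii, take a unit vector $\mathbf v$ with $\|\mathbf A^{\mathrm T}\mathbf v\|=\sigma$. By (6),

$$1-\zeta\le\mathbf v^{\mathrm T}\mathbf A\mathbf A^{\mathrm T}\mathbf B\mathbf v\le\sigma\|\mathbf A\|\|\mathbf B\|. \tag{17}$$

Thus $C_5\ge2(1+4\chi)L/(c\sigma)$ and $C_4\ge4\chi L^2/c$. Since $\chi\ge\zeta$, it follows that $\delta\le(d/c+C_4)\kappa+C_5\varepsilon\le C_6\kappa+C_7\varepsilon$. ∎

## 4. COMPARISON OF CONSTANTS

The proof is complete. This section checks that the choice of constants loses nothing against [1] or [2].

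**The constants of [1].** The values (5) and (16) also satisfy the intermediate estimates by which [1] specifies them. Let $u=\|\mathbf x-\mathbf x^*\|$ satisfy $-2\rho u\le c$, which under (12) covers the whole ball $u\le M_0$. Suppose $\|\mathbf y-\mathbf A\mathbf x\|\le\eta$, and split $\mathbf x-\mathbf x^*=\mathbf z+\mathbf w$ as in (7). Then $\|\mathbf w\|\le b:=(\varepsilon+\eta)/\sigma$, and (11) gives

$$J(\mathbf x)-J(\mathbf x^*)\ge2c(u-b)-Lb\ge2c\big(u-C_3(\varepsilon+\eta)\big).$$

If $\eta=0$ and $J(\mathbf x)\le J(\mathbf x^*)$, this yields $u\le C_3\varepsilon$. If $u\ge2C_3(\varepsilon+\eta)$, it yields $J(\mathbf x)-J(\mathbf x^*)\ge cu$. These are the conclusions of [1, Lemmas 1 and 2].

Next let $\eta=C_2\kappa$ and $u\ge2C_3(\varepsilon+\eta)$, so that $Lb\le cu/2$ and $b\le u/4$. By (10),

$$\mathbf z^{\mathrm T}\nabla J(\mathbf x)\ge\tfrac32c(u-b)-2Lb\ge\tfrac12cu-Lb.$$

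The next iterate $\mathbf x^+$ has residual norm at most $\zeta(\eta+\kappa L\|\mathbf A\|)\le\eta$. Its row space error therefore satisfies $\|\mathbf w^+\|\le b$ and $\|\mathbf w^+-\mathbf w\|\le2\eta/\sigma=4\chi L\kappa$. Hence $\|\mathbf w^+\|^2-\|\mathbf w\|^2\le8\chi L\kappa b$. Adding the two orthogonal components gives

$$\begin{aligned}\|\mathbf x^+-\mathbf x^*\|^2&\le u^2+d\kappa^2-c\kappa u+2(1+4\chi)L\kappa b\\&\le u^2+d\kappa^2-c\kappa(u-C_4\kappa-C_5\varepsilon).\end{aligned}$$

When $u\ge(\mu d/c+C_4)\kappa+C_5\varepsilon$, the right side is at most $u^2-(\mu-1)d\kappa^2$. This recovers [1, Theorem 2].

**The constants of [2].** Theorem 4 of [2] assumes

$$-\frac\rho\alpha\le\frac1{M_0}\cdot\frac{1-\gamma_J}{5+3\gamma_J}.$$

Condition (12) is weaker, since it has $4+4\gamma_J$ in place of $5+3\gamma_J$.

To compare the radii, take $\alpha_F=\alpha$, $d=L^2$ and $\varepsilon=\|\mathbf e\|$, and mark the constants of [2] with primes. The radius there is $2C_3'\kappa+2C_4'\varepsilon$. Put $q=\sigma\|\mathbf A\|\|\mathbf B\|/(1-\zeta)$, which is at least $1$ by (17). Equations (20) and (23)–(27) of [2] give $C_1'\le2c$ and

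$$C_3'\ge\frac{2L^2+8q(1+3\zeta)\chi L^2}{C_1'},\qquad C_4'\ge\frac{4q(1+\zeta)L}{\sigma C_1'}.$$

Thus $\delta\le C_3'\kappa+C_4'\varepsilon$, which is half the radius in [2]. The separate iteration count of [2, Theorem 5] is not addressed here.

## 5. CONCLUSION

The approximate projection in APGG leaves the null space component of the error untouched. Following that component reduces Chen and Gu's guarantee to the gradient inequality (10) and the scalar recursion (15). Under $\gamma_J<1$, $\zeta<1$ and the threshold (12), the argument gives an explicit error bound that is linear in the step size and the noise bound. The bound is reached for every step size and noise level, and it holds for all sufficiently late iterates whenever it does not exceed $M_0$.
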